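# The Vapnik–Chervonenkis Inequality without a Ghost Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

For $N$ classifiers and $m$ iid examples, the probability that some training error deviates from its generalisation error by $\varepsilon$ is at most $2Ne^{-2m\varepsilon^2}$. We prove that for $\varepsilon\le\frac14$ the same inequality holds for infinite classes, with $N$ replaced by the expected number of dichotomies of the $m$ training points. This statement is false for $\varepsilon=0.28$. More generally, we determine the best exponent in a bound of this form for every pair of a training error $q$ and a generalisation error $p>q$. It is the Chernoff exponent of a single classifier for $q\ge p^2$, and it is $\ln(1+p)$ for $q=0$. The upper bounds also hold for margin errors, where only dichotomies realised with a margin are counted. They require neither sparsity nor covering numbers, only the usual measurability conditions.

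## 1 Introduction

In this paper we determine when the number of dichotomies of a training set may take the place of the number of classifiers in a union bound. The substitution is not obviously valid, because the dichotomies depend on the sample. The standard remedy is symmetrisation by a ghost sample. For a class $\mathcal F$ with growth function $\Pi$ it gives the inequality of Vapnik and Chervonenkis [19],

$$\mathsf P\Big(\sup_{f\in\mathcal F}|R[f]-R_{\rm emp}[f,\mathsf Z]|>\varepsilon\Big)\le 4\,\Pi(2m)\,e^{-m\varepsilon^2/8}. \tag{1.1}$$

Parrondo and Van den Broeck [14] replaced the right-hand side by $6e^{2\varepsilon}\Pi(2m)e^{-m\varepsilon^2}$. Devroye [8] reached the exponent of a finite class with $4e^{4\varepsilon+4\varepsilon^2}\Pi(m^2)e^{-2m\varepsilon^2}$. A larger ghost sample thus buys a better exponent at the price of a larger count. The same trade-off appears for consistent classifiers [5, 16] and in Catoni's PAC-Bayesian bounds [7]. We show that it can be avoided. For $0<\varepsilon\le\frac14$,

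$$\mathsf P\Big(\sup_{f\in\mathcal F}|R[f]-R_{\rm emp}[f,\mathsf Z]|\ge\varepsilon\Big)\le 2\,\Pi(m)\,e^{-2m\varepsilon^2}. \tag{1.2}$$

It even suffices to count dichotomies on a random subsample of expected size $4\varepsilon m$.

Our starting point is the proposal of Herbrich, Graepel and Shawe-Taylor [11] to find the ghost sample inside the training set. For a large margin hyperplane determined by $d$ examples, they use the other $m-d$ examples as test points. They state a tail bound of the form (number of large margin dichotomies) $\times\,e^{-\varepsilon(m-d)}$ for the error conditional on a large test margin. We do not rely on that lemma: its proof treats the test points as independent after conditioning on an event that depends on them, a step we could not justify. Instead we let *every* subset of the training set act as a test set and add up the resulting estimates. This needs no sparsity, allows training errors and gives the optimal exponent.

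Two ingredients are known. Moments of the error are expressed through held-out points by Campi and Garatti [6] and by Hanneke and Kontorovich [9]. The product that we estimate is the capital process used for confidence intervals on a single mean [20]. Our contribution is the inequality between its supremum over a class and the number of dichotomies.

Chaining gives another route to the exponent $2m\varepsilon^2$. For VC dimension $v$ and $m\varepsilon^2\ge64$, Alexander [1] obtained the prefactor $16(\varepsilon\sqrt m)^{4096v}$. Talagrand [18] obtained $\frac{K}{\varepsilon\sqrt m}(Km\varepsilon^2/v)^v$ with an unspecified constant $K$. For $\sqrt{v/m}\le\varepsilon\le\frac14$ our method gives a bound of this type with an explicit constant, though without the factor $1/(\varepsilon\sqrt m)$.

The classical margin bounds [4, 17] use covering numbers and contain a factor $\ln^2 m$. Bounds of optimal order are now known for hyperplanes [13] and for the Support Vector Machine [9]; see also [2] for general classes. Our margin bound retains one logarithm, but it has the exact exponent and applies to every class of finite fat shattering dimension.

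Section 2 defines the quantities that are counted and the exponent. Section 3 contains the results and a numerical comparison. The proofs of the lemmas and of the last theorem are in Appendix A. We write $\mathsf P$ and $\mathsf E$ for probability and expectation, and use the conventions $0^0=1$ and $0\ln0=0$.

## 2 Preliminaries

Let $Z=(z_1,\dots,z_m)$ be drawn iid from a distribution on $\mathcal X\times\{-1,+1\}$. We write $Z_J$ for the subsample indexed by $J$. Let $\mathcal F$ be a fixed non-empty class of real functions on $\mathcal X$. We assume that the suprema and events below are measurable, as they are for countable classes.

Fix $\gamma\ge0$. A function $f$ *misclassifies* $(x,y)$ if $yf(x)\le0$. It *clears* $(x,y)$ if $yf(x)$ is positive and at least $\gamma$. The generalisation error and the margin error are

$$R[f]=\mathsf P(\mathsf Yf(\mathsf X)\le0),\qquad R^\gamma_{\rm emp}[f,Z]=\tfrac1m\,|\{i: f\text{ does not clear }z_i\}|.$$

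The training error is $R_{\rm emp}=R^0_{\rm emp}$.

For a sample $Z$ of size $n$, let $N_\gamma(Z)$ be the number of sets $B\subseteq\{1,\dots,n\}$ such that some $f\in\mathcal F$ misclassifies all of $Z_B$ and clears all the other examples. For $\theta\in[0,1]$ put

$$\mathcal N_\gamma(n)=\mathsf E\,N_\gamma(\mathsf z_1,\dots,\mathsf z_n),\qquad \mathcal N_\gamma(m,\theta)=\sum_{n=0}^m\binom mn\theta^n(1-\theta)^{m-n}\mathcal N_\gamma(n). \tag{2.1}$$

The second quantity is the expected count when each training example is kept with probability $\theta$. For $\pm1$-valued functions, $N_0(Z)$ is the usual number of dichotomies of the inputs. It cannot decrease when a point is added, so

$$\mathcal N_0(m,\theta)\le\mathcal N_0(m)\le\Pi(m). \tag{2.2}$$

Let $v_\gamma$ be the supremum of all $n$ for which some sample of size $n$ has $N_\gamma(Z)=2^n$. For $\pm1$-valued functions, $v_0$ is the VC dimension.

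Recall that $\mathrm{fat}_{\mathcal F}(s)$ is the supremum of all $n$ for which there are points $x_1,\dots,x_n$ and numbers $r_1,\dots,r_n$ with the following property: for every $\rho\in\{-1,+1\}^n$, some $f\in\mathcal F$ has $\rho_i(f(x_i)-r_i)\ge s$ for all $i$. The next lemma collects standard facts.

**Lemma 2.1 (Counting Lemma).**

(a) *For every integer $v\ge\max\{1,v_\gamma\}$ we have $\mathcal N_\gamma(m,\theta)\le\sum_{i\le v}\binom mi\theta^i$. This is at most $(e\theta m/v)^v$ if $\theta m\ge v$.*

(b) *For $\gamma>0$ we have $v_\gamma\le\mathrm{fat}_{\mathcal F}(\gamma/2)$.*

(c) *Let $\mathcal F$ consist of the functions $\langle w,\phi(\cdot)\rangle+b$ with $\|w\|\le1$ and $b\in\mathbb R$, where $\|\phi(x)\|\le\varsigma$ for all $x$. Then $v_\gamma\le4\varsigma^2/\gamma^2+2$ for $\gamma>0$.*

For $q,p,\theta\in[0,1]$ define

$$L(q,p,\theta)=(1-q)\ln(1+\theta p)+q\ln(1-\theta+\theta p),\qquad I(q,p)=\max_{\theta\in[0,1]}L(q,p,\theta). \tag{2.3}$$

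Both functions are non-increasing in $q$ and non-decreasing in $p$. We write $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

**Lemma 2.2 (Exponent Lemma).**

(a) *We have $I(q,p)=0$ for $p\le q$. For $q<p$,*

$$I(q,p)=\begin{cases}\mathrm{kl}(q\|p)&\text{if }q\ge p^2,\\[2pt] (1-q)\ln(1+p)+q\ln p&\text{if }q\le p^2.\end{cases} \tag{2.4}$$

*The maximum is attained at $\theta^*=\frac{p-q}{p(1-p)}$ in the first case and at $\theta^*=1$ in the second.*

(b) *If $0<\varepsilon\le\frac14$ and $0\le q\le1-\varepsilon$, then $L(q,q+\varepsilon,4\varepsilon)\ge2\varepsilon^2$.*

## 3 A Union Bound over Dichotomies

Suppose a classifier clears all training examples outside a set $B$. Given those examples, it misclassifies all of $Z_B$ with probability $R[f]^{|B|}$, and in that case $B$ is counted by $N_\gamma(Z)$. So if classifiers with large error often fit the data, there must be many dichotomies on average. Summing over $B$ gives the following inequality.

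**Lemma 3.1 (Product Lemma).** *Let $c_i(f)=1$ if $f$ clears $z_i$ and $c_i(f)=0$ otherwise, and put*

$$W_\theta(f,Z)=\prod_{i=1}^m\big(1-\theta+\theta c_i(f)+\theta R[f]\big).$$

*For every $\gamma\ge0$ and $\theta\in[0,1]$,*

$$\mathsf E\sup_{f\in\mathcal F}W_\theta(f,\mathsf Z)\le\mathcal N_\gamma(m,\theta). \tag{3.1}$$

Collecting equal factors shows that

$$W_\theta(f,Z)=\exp\{m\,L(R^\gamma_{\rm emp}[f,Z],R[f],\theta)\}. \tag{3.2}$$

The two main bounds now follow by choosing $\theta$.

**Theorem 3.2 (Chernoff bound for dichotomies).** *For every $\gamma\ge0$ and $0\le q<p\le1$, with $\theta^*$ as in Lemma 2.2,*

$$\mathsf P\big(\exists f\in\mathcal F: R^\gamma_{\rm emp}[f,\mathsf Z]\le q,\ R[f]\ge p\big)\le\mathcal N_\gamma(m,\theta^*)\,e^{-mI(q,p)}. \tag{3.3}$$

*For $q=0$ the right-hand side is $\mathcal N_\gamma(m)(1+p)^{-m}$.*

*Proof.* By (3.2) and the monotonicity of $L$, the event implies $\sup_fW_{\theta^*}\ge e^{mI(q,p)}$. Apply Markov's inequality and Lemma 3.1. □

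**Theorem 3.3 (Hoeffding bound for dichotomies).** *For every $\gamma\ge0$ and $0<\varepsilon\le\frac14$,*

$$\mathsf P\Big(\sup_{f\in\mathcal F}\big(R[f]-R^\gamma_{\rm emp}[f,\mathsf Z]\big)\ge\varepsilon\Big)\le\mathcal N_\gamma(m,4\varepsilon)\,e^{-2m\varepsilon^2}. \tag{3.4}$$

*For $\pm1$-valued functions and $\gamma=0$, the absolute deviation obeys twice this bound. In particular, (1.2) holds.*

*Proof.* Let $0<\varepsilon'<\varepsilon$. On the event, some $f$ has $R[f]\ge R^\gamma_{\rm emp}[f,Z]+\varepsilon'$. By (3.2) and Lemma 2.2(b), this $f$ has $W_{4\varepsilon'}\ge e^{2m\varepsilon'^2}$. Apply Markov's inequality and Lemma 3.1, and let $\varepsilon'$ tend to $\varepsilon$. For the opposite deviation use the class $-\mathcal F$, which has the same number of dichotomies. Inequality (1.2) then follows from (2.2). □

The exponent $I$ is the best possible one in both of its ranges.

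**Theorem 3.4 (Optimality).** *Let $\gamma=0$ and $0\le q<p\le1$, with $qm$ an integer. Denote the probability in (3.3) by $P$.*

(a) *If $q\ge p^2$, then for every $N$ there are $N$ classifiers and a distribution with*

$$P\ge\tfrac12\min\Big\{1,\ \frac{Ne^{-mI(q,p)}}{m+1}\Big\}.$$

(b) *If $q\le p^2$, there are a class and a distribution, not depending on $m$, for which (3.1) is an equality at $\theta=1$ and*

$$P\ge\frac{\mathcal N_0(m)\,e^{-mI(q,p)}}{m+1}.$$

*For $q=0$ they give equality in (3.3).*

*Proof.* All labels are $+1$ and all classifiers are $\pm1$-valued. We use the standard fact that a binomial variable with parameters $m$ and $c$ equals $qm$ with probability at least $e^{-m\,\mathrm{kl}(q\|c)}/(m+1)$.

(a) Let the input consist of $N$ independent bits, each equal to one with probability $p$. The $j$-th classifier errs when the $j$-th bit is one. The $N$ training errors are independent, so $P=1-(1-\beta)^N$ with $\beta\ge e^{-m\,\mathrm{kl}(q\|p)}/(m+1)$. Finally, $1-(1-\beta)^N\ge\frac12\min\{1,N\beta\}$.

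(b) Put $c=q(1+p)/(p+q)$. The condition $q\le p^2$ says that $c\le p$. Let the inputs be uniform on $[0,1]$. Take all classifiers whose error set is $[0,p)$ with finitely many points of $[c,p)$ removed. Each has generalisation error $p$, and the best one errs on exactly the training points in $[0,c)$. Hence

$$\mathsf E\sup_fW_1=\big(cp+(1-c)(1+p)\big)^m=(1+p-c)^m.$$

Almost surely, each training point in $[c,p)$ doubles the number of dichotomies, and no other point changes it. So $\mathcal N_0(m)=(1+p-c)^m$ as well.

The smallest number of training errors is binomial with parameters $m$ and $c$, so $P\ge e^{-m\,\mathrm{kl}(q\|c)}/(m+1)$. From $1-c=\frac{p(1-q)}{p+q}$ and $1+p-c=\frac{p(1+p)}{p+q}$ we get

$$\mathrm{kl}(q\|c)+\ln(1+p-c)=(1-q)\ln(1+p)+q\ln p=I(q,p),$$

which proves the lower bound. For $q=0$ we have $c=0$, and both sides of (3.3) equal one. □

The restriction on $\varepsilon$ in Theorem 3.3 cannot be relaxed by much. We have $I(0.34,0.62)<0.156$, whereas $2\cdot0.28^2=0.1568$. By part (b), the bound $\mathcal N_0(m)e^{-2m\varepsilon^2}$ therefore fails at $\varepsilon=0.28$, even with an additional factor polynomial in $m$.

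The subsampling rate $4\varepsilon$ in (3.4) is optimal up to a factor of two. For the class in (b) with $q=0$ and $p=\varepsilon$, the deviation $\varepsilon$ occurs with probability one, while $\mathcal N_0(m,\theta)=(1+\theta\varepsilon)^m$. A rate $\theta<2\varepsilon$ would give a bound smaller than one.

Next we allow the margin to be chosen after seeing the data.

**Theorem 3.5 (Margin bound).** *Let $0<\delta<1$. With probability at least $1-\delta$, for all $f\in\mathcal F$, all $\gamma\ge0$ and all integers $v$ with $\max\{1,v_\gamma\}\le v\le m$,*

$$I\big(R^\gamma_{\rm emp}[f,Z],R[f]\big)<\eta_v:=\frac{v\ln\frac{em}v+2\ln m+\ln\frac1\delta}{m}. \tag{3.5}$$

*In particular, $R[f]<e^{\eta_v}-1$ if $f$ has no margin errors, and $R[f]<R^\gamma_{\rm emp}[f,Z]+\sqrt{\eta_v/2}$ if $\eta_v\le\frac18$.*

*Proof.* Fix $v$ and a margin $\gamma$ with $v_\gamma\le v$. A classifier with $m$ margin errors satisfies (3.5), because $I(1,p)=0$. For $k\in\{0,\dots,m-1\}$, let $p_k$ be the least $p$ with $I(k/m,p)\ge\eta_v$. If any such $p$ exists, so does a least one, since $I$ is continuous in $p$ by Lemma 2.2(a). If none exists, classifiers with $k$ margin errors satisfy (3.5).

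A classifier with $k$ margin errors that violates (3.5) has $R[f]\ge p_k$. By Theorem 3.2 and Lemma 2.1(a), such a classifier exists with probability at most $(em/v)^ve^{-m\eta_v}=\delta/m^2$. So a violation for the pair $(v,\gamma)$ has probability at most $\delta/m$.

For fixed $v$, this event grows as $\gamma$ decreases. Its union over all admissible $\gamma$ is therefore an increasing countable union and also has probability at most $\delta/m$. Summing over $v$ proves (3.5). The two special cases follow from Lemma 2.2. □

By Lemma 2.1 we may take any positive integer $v$ between $\mathrm{fat}_{\mathcal F}(\gamma/2)$ and $m$. For hyperplanes we may take $v=\lceil4\varsigma^2/\gamma^2\rceil+2$ if this is at most $m$. Compared with [11, Theorem 3.3], the leading factor of two and the sparsity assumption have disappeared, and $m$ has replaced $m-d$.

Sparsity can still be used to reduce the count. Suppose a fixed rule assigns a set of functions to every sequence of at most $d$ examples, where $d\le m$. Let $\mathcal F_d(Z)$ be the union of these sets over all subsequences of $Z$ of length at most $d$. Let $N^d_\gamma(Z)$ count the sets $B$ such that some $f\in\mathcal F_d(Z_{B^c})$ misclassifies all of $Z_B$ and clears all of $Z_{B^c}$. Only classifiers that are both sparse and of large margin contribute.

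**Theorem 3.6 (Sparsity and margin).** *For every $\gamma\ge0$ and $0<p\le1$,*

$$\mathsf P\big(\exists f\in\mathcal F_d(\mathsf Z):R^\gamma_{\rm emp}[f,\mathsf Z]=0,\ R[f]\ge p\big)\le\mathsf E N^d_\gamma(\mathsf Z)\,(1+p)^{-(m-d)}.$$

*Proof.* Let $A_B$ be the event that $B$ is counted. The variable $U=\sum_B\mathsf P(A_B\mid Z_{B^c})$ has expectation $\mathsf EN^d_\gamma$. Suppose $f$ is as in the event and is built from $Z_T$ with $|T|\le d$. For every $B$ disjoint from $T$, the function $f$ belongs to $\mathcal F_d(Z_{B^c})$ and clears $Z_{B^c}$. Thus $\mathsf P(A_B\mid Z_{B^c})\ge p^{|B|}$. Summing gives $U\ge(1+p)^{m-d}$, and Markov's inequality completes the proof. □

For VC dimension $v$, Theorem 3.3 has the prefactor $(4e\varepsilon m/v)^v$ once $4\varepsilon m\ge v$. For very small $\varepsilon$ it pays to expand $W_\theta$ differently and then use chaining. The losses of chaining then affect only the prefactor.

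**Theorem 3.7 (An explicit bound of Talagrand's type).** *Let $\mathcal F$ be $\pm1$-valued with VC dimension at most $v$, where $v\ge1$ is an integer. If $\sqrt{v/m}\le\varepsilon\le\frac14$, then*

$$\mathsf P\Big(\sup_{f\in\mathcal F}\big(R[f]-R_{\rm emp}[f,\mathsf Z]\big)>\varepsilon\Big)\le\Big(\frac{3600\,m\varepsilon^2}{v}\Big)^ve^{-2m\varepsilon^2}.$$

Table 1 compares Theorem 3.3 with the three closed-form ghost sample bounds from the introduction.

| $\varepsilon$ | Vapnik–Chervonenkis | Parrondo–Van den Broeck | Devroye | Theorem 3.3 |
|---|---|---|---|---|
| 0.20 | 19 000 | 1 900 | 1 800 | 670 |
| 0.10 | 90 000 | 9 000 | 8 700 | 3 100 |
| 0.05 | 410 000 | 42 000 | 41 000 | 14 000 |

Table 1: Sample size, to two significant digits, at which each two-sided bound reaches $0.05$ for $v=10$. Counts are estimated by $(en/v)^v$, where $n$ is the (expected) number of points.

For a comparison with [11], take $m=300$, $d=75$ and $\delta=0.05$, as in their experiment, and a margin with $\lceil4\varsigma^2/\gamma^2\rceil=16$. Their generalisation error bound evaluates to $0.69$. Theorem 3.5 gives $0.32$ for every hyperplane with that margin, sparse or not.

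## 4 Conclusion

For deviations up to $\frac14$, the expected number of dichotomies of the training set can replace the size of the class in Hoeffding's union bound at no cost. The Chernoff exponent survives the same substitution exactly when the training error is at least the square of the generalisation error. Below that threshold, (2.4) gives the best possible exponent. The training set can therefore serve as its own ghost sample, as proposed in [11], and sparsity is not needed for this. We leave open whether Theorem 3.7 extends to margin errors with $v_\gamma$ in place of the VC dimension.

## A Proofs

### A.1 Proof of Lemma 2.1

(a) If the sets counted by $N_\gamma(Z)$ shatter an index set $J$, then $N_\gamma(Z_J)=2^{|J|}$. So this family has VC dimension at most $v$, and Sauer's lemma [15] gives $N_\gamma(Z)\le\sum_{i\le v}\binom ni$ for samples of size $n$. If $\mathsf n$ is binomial with parameters $m$ and $\theta$, then $\mathsf E\binom{\mathsf n}i=\binom mi\theta^i$. Finally, for $\theta m\ge v$,

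$$\sum_{i\le v}\binom mi\theta^i\le\sum_{i\le v}\frac{(\theta m)^i}{i!}\le\Big(\frac{\theta m}v\Big)^v\sum_{i\le v}\frac{v^i}{i!}\le\Big(\frac{e\theta m}v\Big)^v.$$

(b) Put $r_i=y_i\gamma/2$. Clearing $z_i$ means $y_i(f(x_i)-r_i)\ge\gamma/2$, and misclassifying it means $y_i(f(x_i)-r_i)\le-\gamma/2$. So a sample with $N_\gamma(Z)=2^n$ witnesses $\mathrm{fat}_{\mathcal F}(\gamma/2)\ge n$.

(c) We use a standard averaging argument; see [12]. Suppose $N_\gamma(Z)=2^n$ with $n\ge2$ even. Draw $\rho$ uniformly from the sign vectors with sum zero, and choose $f$ with $\rho_i(f(x_i)-r_i)\ge\gamma/2$ for all $i$. Summing over $i$ cancels $b$, and taking expectations cancels the $r_i$. Hence

$$\mathsf E\Big\|\sum_i\rho_i\phi(x_i)\Big\|\ge\frac{n\gamma}2.$$

Since $\mathsf E\rho_i\rho_j=-1/(n-1)$ for $i\ne j$, the expected square of this norm is at most $n^2\varsigma^2/(n-1)$. Therefore $n\le4\varsigma^2/\gamma^2+1$. For odd $n$, discard one point. □

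### A.2 Proof of Lemma 2.2

(a) By concavity of the logarithm, $L(q,p,\theta)\le\ln(1+\theta(p-q))$. Together with $L(q,p,0)=0$ this settles the case $p\le q$.

For $q<p$, the derivative of $L$ with respect to $\theta$ has the sign of $p-q-\theta p(1-p)$. If $q\le p^2$, this is non-negative on $[0,1]$, so the maximum is at $\theta=1$. If $q\ge p^2$, it vanishes at $\theta^*\le1$. There $1+\theta^*p=\frac{1-q}{1-p}$ and $1-\theta^*+\theta^*p=\frac qp$, which gives $\mathrm{kl}(q\|p)$.

(b) Put $s=2\varepsilon\le\frac12$, $a=1+2sq+s^2$ and $b=a-2s$. The quantity to be estimated is $L=(1-q)\ln a+q\ln b$. Since $b\ge(1-s)^2\ge\frac14$, we have $1<a/b\le5$. So $\lambda=\frac12\ln(a/b)$ lies in $(0,1)$. From $a-b=2s$ we obtain

$$a=\frac{se^{\lambda}}{\sinh\lambda},\qquad b=\frac{se^{-\lambda}}{\sinh\lambda}.$$

Comparing the two expressions for $a+b$ gives $1-2q=s+1/s-\coth\lambda$. Therefore

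$$L=\ln s-\ln\sinh\lambda+s\lambda+\frac\lambda s-\lambda\coth\lambda.$$

Now use the elementary inequalities $\sinh\lambda\le\lambda e^{\lambda^2/6}$ and $\lambda\coth\lambda\le1+\lambda^2/3$. With $u=\lambda/s$ they yield

$$L\ge\frac{s^2}2+(u-1-\ln u)-\frac{(\lambda-s)^2}2.$$

By Taylor's theorem,

$$u-1-\ln u\ge\frac{(u-1)^2}{2\max\{1,u\}^2}=\frac{(\lambda-s)^2}{2\max\{s,\lambda\}^2}\ge\frac{(\lambda-s)^2}2.$$

Hence $L\ge s^2/2=2\varepsilon^2$. □

### A.3 Proof of Lemma 3.1

Each factor of $W_\theta$ is the sum of the non-negative terms $1-\theta$, $\theta c_i(f)$ and $\theta R[f]$. Multiplying out gives

$$W_\theta(f,Z)=\sum_{J\subseteq\{1,\dots,m\}}\theta^{|J|}(1-\theta)^{m-|J|}\sum_{B\subseteq J}R[f]^{|B|}\prod_{i\in J\setminus B}c_i(f). \tag{A.1}$$

For $B\subseteq J$, let $A_{J,B}$ be the event that some member of $\mathcal F$ misclassifies all of $Z_B$ and clears all of $Z_{J\setminus B}$.

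Fix $Z_{J\setminus B}$ and any $f$ that clears these examples. The examples $Z_B$ are independent of them, so $f$ misclassifies all of $Z_B$ with conditional probability $R[f]^{|B|}$. When it does, $A_{J,B}$ occurs. This holds for every such $f$, and for all other $f$ the product below vanishes. Thus

$$\sup_{f\in\mathcal F}R[f]^{|B|}\prod_{i\in J\setminus B}c_i(f)\le\mathsf P(A_{J,B}\mid Z_{J\setminus B}).$$

Bound the supremum of (A.1) by the sum of the suprema and take expectations:

$$\mathsf E\sup_fW_\theta\le\sum_J\theta^{|J|}(1-\theta)^{m-|J|}\sum_{B\subseteq J}\mathsf P(A_{J,B}).$$

The inner sum is $\mathsf EN_\gamma(\mathsf Z_J)=\mathcal N_\gamma(|J|)$. The right-hand side is therefore $\mathcal N_\gamma(m,\theta)$. □

### A.4 Proof of Theorem 3.7

We need the prediction theorem of Haussler, Littlestone and Warmuth [10]. For a class of VC dimension at most $v$, there is a rule that, given $n$ iid points labelled by any member of the class, mislabels a further independent point with probability at most $v/(n+1)$.

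The next lemma uses chaining of mutual information, an idea due to Asadi, Abbe and Verdú [3]. We apply it along a random filtration, in the spirit of Zhou, Tian and Liu [21].

**Lemma A.1.** *Let $T\subseteq\{-1,+1\}^m$ be non-empty with VC dimension at most $v$, where $v\ge1$. Let $\sigma$ be uniform on $\{-1,+1\}^m$. For $\lambda>0$ and every integer $r\ge\max\{v,4\lambda^2m\}$,*

$$S:=\frac{\mathsf E\max_{\tau\in T}e^{\lambda\langle\sigma,\tau\rangle}}{\cosh^m\lambda}\le\Big(\frac{e^4r}v\Big)^v.$$

*Proof.* Choose a maximiser $\tau=\tau(\sigma)$. For the rest of the proof, give $\sigma$ the distribution proportional to $e^{\lambda\langle\sigma,\tau(\sigma)\rangle}$. Let $D=m\ln2-H(\sigma)$ be its relative entropy to the uniform distribution. Then

$$\ln S=\lambda\,\mathsf E\langle\sigma,\tau\rangle-m\ln\cosh\lambda-D. \tag{A.2}$$

Draw iid uniform indices $j_1,j_2,\dots$ from $\{1,\dots,m\}$, independently of $\sigma$. Let $O_n=(j_k,\tau_{j_k})_{k\le n}$, and define the martingales $G_n=\mathsf E[\sigma\mid O_n]$ and $M_n=\mathsf E[\tau\mid O_n]$. Put

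$$\varphi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),$$

$$g_n=\mathsf E\sum_{i=1}^m\varphi(G_{n,i})-D,\qquad u_n=\mathsf E\|\tau-M_n\|^2.$$

Since $H(\sigma_i\mid O_n)=\ln2-\mathsf E\varphi(G_{n,i})$, subadditivity of entropy shows that $g_n$ is at most the mutual information between $\sigma$ and $O_n$. This is at most the entropy of the revealed labels given the indices. So Sauer's lemma gives

$$g_n\le h_n:=v\ln(en/v)\qquad(n\ge v).$$

The conditional mean minimises the squared error, so the prediction theorem gives

$$u_n\le\frac{4mv}{n+1}.$$

Write $\Delta G_n=G_{n+1}-G_n$, and similarly for $M$. The function $\varphi(x)-x^2/2$ is convex. Jensen's inequality and the orthogonality of martingale increments give

$$\mathsf E\|\Delta G_n\|^2\le2(g_{n+1}-g_n),\qquad\mathsf E\|\Delta M_n\|^2=u_n-u_{n+1}.$$

Since $u_n\to0$ and $\mathsf E\langle\sigma,M_n\rangle=\mathsf E\langle G_n,M_n\rangle$,

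$$\mathsf E\langle\sigma,\tau\rangle=\mathsf E\langle G_r,M_r\rangle+\sum_{n\ge r}\mathsf E\langle\Delta G_n,\Delta M_n\rangle.$$

The functions $\varphi$ and $\ln\cosh$ are convex conjugates, so $\lambda xy\le\varphi(x)+\ln\cosh\lambda$ for $|x|,|y|\le1$. Apply this to each coordinate of the first term. To the others apply $\lambda\langle a,b\rangle\le\frac{w_n}2\|a\|^2+\frac{\lambda^2}{2w_n}\|b\|^2$ with $w_n=\sqrt{r/(n+1)}$. Then (A.2) gives

$$\ln S\le g_r+\sum_{n\ge r}w_n(g_{n+1}-g_n)+\frac{\lambda^2}2\sum_{n\ge r}\frac{u_n-u_{n+1}}{w_n}.$$

The weights decrease and are at most one. Hence $g_r$ plus any partial sum of the first series is a convex combination of the $g_n$. We may therefore replace $g_n$ by $h_n$, which bounds the first two terms by

$$h_r+v\int_r^\infty\sqrt{\frac rx}\,\frac{dx}x=h_r+2v.$$

Summation by parts bounds the second series by

$$\frac{u_r}{w_r}+\sum_{n>r}u_n\Big(\frac1{w_n}-\frac1{w_{n-1}}\Big)\le\frac{4mv}r+\sum_{n>r}\frac{2mv}{n^{3/2}\sqrt r}\le\frac{8mv}r.$$

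Altogether, $\ln S\le h_r+2v+4\lambda^2mv/r\le h_r+3v$. □

*Proof of Theorem 3.7.* Put $\theta=4\varepsilon$, so that $\theta m\ge v$. If $\varepsilon\ge0.01$, the claim follows from Theorem 3.3 and Lemma 2.1(a), because $4e\varepsilon\le3600\varepsilon^2$.

Let $\varepsilon<0.01$. Put $\tau_i(f)=1$ if $f$ misclassifies $z_i$ and $\tau_i(f)=-1$ otherwise. The $i$-th factor of $W_\theta$ equals

$$\frac{1-\theta\tau_i(f)}2+\mathsf E\,\frac{1+\theta\tau_i(f)}2.$$

Multiply out, and let $B$ be the set of positions where the second summand is chosen. As in A.3, the corresponding term is a conditional expectation given $Z_{B^c}$. Bound the supremum of the sum by the sum of the suprema, and move each supremum inside its conditional expectation. Encoding $B$ by a sign vector $\sigma$ gives

$$\mathsf E\sup_fW_\theta\le\mathsf E\Big[2^{-m}\sum_{\sigma\in\{-1,+1\}^m}\sup_f\prod_{i=1}^m\big(1+\theta\sigma_i\tau_i(f)\big)\Big].$$

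Let $\lambda=\operatorname{artanh}\theta$, so that $1+\theta\sigma_i\tau_i=e^{\lambda\sigma_i\tau_i}/\cosh\lambda$. For each $Z$, the vectors $\tau(f)$ form a set of VC dimension at most $v$. The expression in brackets is thus the quantity $S$ of Lemma A.1.

We have $4\varepsilon\le\lambda\le4.01\varepsilon$ and $m\varepsilon^2\ge v\ge1$. So $r=\lceil4\lambda^2m\rceil$ satisfies $v\le r\le65.4\,m\varepsilon^2$. Since $65.4\,e^4<3600$, Lemma A.1 yields

$$\mathsf E\sup_fW_\theta\le\Big(\frac{3600\,m\varepsilon^2}v\Big)^v.$$

On the event in the theorem, $\sup_fW_\theta\ge e^{2m\varepsilon^2}$ by (3.2) and Lemma 2.2(b). Markov's inequality completes the proof. □

## References

[1] K. S. Alexander. Probability inequalities for empirical processes and a law of the iterated logarithm. *Annals of Probability*, 12:1041–1067, 1984.

[2] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

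[3] A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems 31*, 2018.

[4] P. L. Bartlett. The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44:525–536, 1998.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[6] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

[7] O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

[8] L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

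[9] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[10] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[11] R. Herbrich, T. Graepel, and J. Shawe-Taylor. Sparsity vs. large margins for linear classifiers. In *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*, 2000.

[12] D. Hush and C. Scovel. On the VC dimension of bounded margin classifiers. *Machine Learning*, 45:33–44, 2001.

[13] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[14] J. M. R. Parrondo and C. Van den Broeck. Vapnik–Chervonenkis bounds for generalization. *Journal of Physics A*, 26:2211–2223, 1993.

[15] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

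[16] J. Shawe-Taylor, M. Anthony, and N. L. Biggs. Bounding sample size with the Vapnik–Chervonenkis dimension. *Discrete Applied Mathematics*, 42:65–73, 1993.

[17] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44:1926–1940, 1998.

[18] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22:28–76, 1994.

[19] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

[20] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86:1–27, 2024.

[21] R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. In *IEEE International Symposium on Information Theory*, 2022.
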